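\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Exact Computation--Communication Trade-offs for Scheduled Over-the-Air Federated Learning of Random Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in over-the-air federated edge learning (FEEL) spend energy both on computing gradients and on transmitting them. Schedulers that balance these costs optimize convergence upper bounds, because the true effect of a schedule is unknown. In this work, we determine that effect exactly for high-dimensional quadratic losses with Gaussian features. For every schedule and every sequence of received signal-to-noise ratios (SNRs), the least achievable error obeys a linear recursion, which each device enters through the time of its last computation. The lower bound allows arbitrary coding, cooperation among transmitters and advance knowledge of gradient norms. It is attained by a linear analog scheme whose power scalars are fixed before computation. With full participation, a round at SNR $\gamma$ multiplies the error by $(1+\alpha\gamma)/(1+\gamma)$, where $\alpha$ is the ratio of model dimension to sample size. We deduce that round-robin scheduling is optimal, and give the trade-off between computation and received energy in closed form. When the devices share a common loss, we also find the exact value of the battery-constrained scheduling problem, and show that not knowing the gradient norms in advance costs nothing.
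\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, over-the-air computation, device scheduling, energy constraints, strong converse, Wishart matrices.
\end{IEEEkeywords}

\section{Introduction}
In federated edge learning (FEEL), a parameter server (PS) trains a model from gradients computed by wireless devices. Over-the-air computation lets the devices transmit simultaneously, so that the channel adds their gradients \cite{amiri,zhu}. A device then draws on its battery twice, once to compute and once to transmit.

Sun, Zhou, Niu and G\"und\"uz \cite{sun} formulate device scheduling under a joint budget for these two costs. They meet two obstacles besides the unknown future channels. First, the final loss is not an explicit function of the schedule, so they replace it with a bound that depends on the number of scheduled devices and on the noise level. Second, the transmit energy depends on a gradient norm that is known only after the computation has been paid for. They respond to this causality problem with norm estimation and communication rescheduling. Recent designs continue to use gradient-norm reports \cite{wen} and explicit models of computation energy \cite{karb}, and the age of local updates is used as a scheduling metric in \cite{age}.

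Less is known about what any design could achieve. For non-smooth stochastic optimization over a Gaussian channel, analog schemes are order-optimal at low signal-to-noise ratio (SNR), but not at high SNR \cite{jha}. For smooth strongly convex losses, the converse of \cite{lin} is the larger of two separate limits, the unquantized contraction factor and the covering limit of the quantizer. Lower bounds in which compression and the condition number $\kappa$ multiply are proved in \cite{he} for linear-span algorithms with adversarially chosen compressors; see \cite{condat} for a recent account. The bit-constrained bounds of \cite{kim} come from mean estimation and do not capture conditioning.

In this work, we ask \emph{how much accuracy a given schedule of computations and transmissions can buy, and how much more it could buy if the gradient norms were known in advance.} We answer for the Wishart quadratic, the standard average-case model for conjugate gradient and momentum methods \cite{deift,pedregosa}. Our contributions are the following.

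1) We prove a lower bound on the error for every schedule and every SNR sequence. It holds with high probability for arbitrary nonlinear encoders with memory and feedback, and for clairvoyant schedulers.

2) We attain the bound with linear analog transmissions and predetermined power scalars. To our knowledge, this is the first exact description of how conditioning, participation and channel noise jointly limit a gradient method.

3) We show that round-robin scheduling is optimal, and derive the trade-off between the number of passes over the data and the received energy.

4) For devices with a common loss, we find the limiting value of the battery-constrained problem of \cite{sun}, with the error measured by distance to the minimizer. In a symmetric system whose best number of participants is interior, up to rounding, half of the energy goes to computation and the best SNR lies between $1$ and $4$.

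Several ingredients are borrowed. Adaptive conditioning of a Wishart matrix is used for noiseless query lower bounds in \cite{braverman}. Our algorithm stores old gradients as in \cite{blatt} and refines an estimate through feedback as in \cite{sk}. Its memory term plays the role of the Onsager correction in approximate message passing \cite{bayati}, whose mini-batch form and optimality among first-order methods are studied, without a channel, in \cite{manoel} and \cite{celentano}. The mean-square version of Lemma~\ref{track} is known from control over communication channels \cite{tatikonda,khina}. The new step is to reduce optimization over a channel to tracking a random walk whose step sizes are limited by how well it has been tracked.

Section~\ref{sys} describes the model. Section~\ref{conv} gives the lower bound and the algorithm, and Section~\ref{sched} applies them to scheduling. Examples and conclusions follow in Sections~\ref{num} and~\ref{con}.

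\section{System Model and Problem Formulation}\label{sys}

\subsection{System Overview}
One PS and $N$ devices train a model $w\in\mathbb{R}^s$ over $T$ rounds. Device $n$ holds a feature matrix $X_n\in\mathbb{R}^{D\times s}$ with i.i.d.\ standard Gaussian entries and a vector $b_n\sim\mathcal{N}(0,\frac Ns I)$. All of these are independent. The local and global losses are
\begin{align}
F_n(w)=\tfrac12w^\top A_nw-b_n^\top w,\qquad F(w)=\frac1N\sum_{n=1}^NF_n(w)=\tfrac12w^\top Aw-b^\top w,
\end{align}
where $A_n=X_n^\top X_n/D$. Thus $b\sim\mathcal{N}(0,I/s)$, and the minimizer is $w^*=A^{-1}b$.

Throughout, $N$ and $T$ are fixed while $s\to\infty$ and $s/(ND)\to\alpha\in(0,1)$. The condition number of $A$ converges to $\kappa=(1+\sqrt\alpha)^2/(1-\sqrt\alpha)^2$ \cite{bai}, so that
\begin{align}
\frac1{1-\alpha}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.
\end{align}
The output $w_T$ is judged by its relative error
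\begin{align}
\Err_T=\|w_T-w^*\|^2/\|w^*\|^2 .
\end{align}
The excess loss, relative to that of the zero model, is within the condition number of $\Err_T$, so the two have the same convergence exponent.

\subsection{Local Gradient Computation}
As in the initialization of \cite{sun}, every device starts with its gradient at the initial model $0$. In round $t$, a set $\B_t$ of devices is scheduled. The PS sends each of them a model, not necessarily the same one, and each computes its full local gradient there. These evaluations are the only access to the data. We write $\tau_{n,t}$ for the last round up to $t$ in which device $n$ was scheduled, with $\tau_{n,t}=1$ if there is none.

\subsection{Gradient Aggregation Over-the-Air}
Device $n$ transmits $x_{n,t}\in\mathbb{R}^s$ over a link with known gain $h_{n,t}>0$. The PS receives
\begin{align}
y_t=x_t+z_t,\qquad x_t=\sum_{n=1}^Nh_{n,t}x_{n,t},\qquad z_t\sim\mathcal{N}(0,\sigma_0^2I),
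\end{align}
with independent noise. The realized SNR is $\gamma_t=\|x_t\|^2/(s\sigma_0^2)$. All energies are measured in units of $s\sigma_0^2$.

A \emph{protocol} may choose the models of round $t$ as arbitrary measurable functions of $y_1,\dots,y_{t-1}$, and $w_T$ as an arbitrary measurable function of $y_1,\dots,y_T$. Each $x_{n,t}$ may depend on the past channel outputs and on all gradients computed so far by \emph{all} devices. Independent randomness is allowed.

A protocol may also be \emph{clairvoyant}. Its schedule may depend on all data and all noise, and every party may receive beforehand $o(s)$ bits of advice that depend on them as well. This covers reports or predictions of all gradient norms to any polynomial precision.

\subsection{Problem Formulation}
Our first problem is to find the least $\Err_T$ compatible with given $\{\B_t\}$ and $\{\gamma_t\}$. Here an unscheduled device does not compute, but may transmit from memory.

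Our second problem uses the accounting of \cite{sun}. The PS broadcasts a single model per round, and only scheduled devices transmit. Device $n$ has a battery $\bar E_n$, and pays $E_n^{\rm cp}$ whenever it is scheduled:
\begin{align}
\mathcal{P}1:\quad\inf_{\text{protocols}}\ \mathbb{E}\min\{1,\Err_T\}\qquad\text{s.t.}\quad\sum_{t:\,n\in\B_t}\Big(E_n^{\rm cp}+\frac{\|x_{n,t}\|^2}{s\sigma_0^2}\Big)\le\bar E_n\ \text{ a.s.},\ \forall n.
\end{align}

\section{Convergence Analysis}\label{conv}
For a schedule and an SNR sequence, define $\eps_0=1$ and
\begin{align}\label{rec}
\eps_t=\frac{\eps_{t-1}+\alpha\gamma_t\bar\eps_t}{1+\gamma_t},\qquad\bar\eps_t=\frac1N\sum_{n=1}^N\eps_{\tau_{n,t}-1}.
\end{align}
We show that $\eps_T$ is the optimal error. Informally, $\alpha\bar\eps_t$ is the error of an observer who sees every gradient computed so far, and the channel closes part of the gap between the PS and this observer:
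\begin{align}\label{gap}
\eps_t-\alpha\bar\eps_t=\frac{\eps_{t-1}-\alpha\bar\eps_t}{1+\gamma_t}>0 .
\end{align}
Positivity holds at $t=1$. If it holds up to $t$, then $\eps_0\ge\dots\ge\eps_t$, so $\bar\eps_{t+1}\le\bar\eps_t$ and it holds at $t+1$. In particular, $\eps_t$ is non-increasing.

\subsection{A Lower Bound for All Protocols}
The channel enters the analysis only through the following strong converse. We call a probability \emph{exponentially small} if it is at most $e^{-cs}$ for all large $s$, uniformly over encoders and estimators, for some $c>0$.

\begin{lemma}\label{track}
Fix numbers $\vartheta_t\ge0$ and $\zeta_t\in[0,1]$. Let $Z_t,x_t,z_t$ be adapted to a filtration $(\F_t)$, with $Z_0\sim\mathcal{N}(0,I/s)$. Suppose that $Z_t-Z_{t-1}\sim\mathcal{N}(0,\vartheta_tI/s)$ is independent of $\F_{t-1}$, and that the channel noise $z_t$ is independent of $(\F_{t-1},Z_t,x_t)$. Put
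\begin{align*}
d_0=1,\qquad d_t=\zeta_t(d_{t-1}+\vartheta_t),\qquad\mathcal{A}_t=\{(1+\gamma_j)^{-1}\ge\zeta_j,\ \forall j\le t\}.
\end{align*}
Then for every $\eta>0$ and every estimator $\hat Z(y_1,\dots,y_t)$, the probability of $\mathcal{A}_t\cap\{\|Z_t-\hat Z\|^2<d_t-\eta\}$ is exponentially small.
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{a1}.\end{proof}

\begin{theorem}\label{lower}
For every sequence of protocols, clairvoyant or not, and every $\eta>0$,
\begin{align}
\Prob(\Err_T\ge\eps_T-\eta)\to1,
\end{align}
where $\eps_T$ is evaluated at the realized schedule and the realized SNRs.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{a2}.\end{proof}

\subsection{An Optimal Analog Algorithm}
Algorithm~\ref{alg} attains this bound. Its power scalar in round $t$ depends only on the schedule and the target SNRs up to that round, so no gradient norm is reported or estimated.

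\begin{algorithm}[t]
\caption{Optimal Analog Training for a Given Schedule}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $m_0=0$, and $w_{n,0}=\bar w_{n,0}=0$ for all $n$.
\For{$t=1,\dots,T$}
\State Given $\B_t$ and a target $\gamma_t>0$, set $\rho_t=\frac{\gamma_t}{1+\gamma_t}$ and $\sigma_t^2=\frac{(1-\alpha)\gamma_ts\sigma_0^2}{\eps_{t-1}-\alpha\bar\eps_t}$.
\State Each $n\in\B_t$ computes its gradient at $w_{n,t}=m_{t-1}+\alpha\bar w_{n,t-1}$.
\State Each $n\notin\B_t$ keeps $w_{n,t}=w_{n,t-1}$ and its stored gradient.
\State Every device transmits $\frac{\sigma_t}{Nh_{n,t}}\big(\nabla F_n(w_{n,t})+m_{t-1}-m_{\tau_{n,t}-1}\big)$.
\State The PS broadcasts $m_t=m_{t-1}-\rho_ty_t/\sigma_t$.
\State The PS sets $\bar w_{n,t}=(1-\rho_t)\bar w_{n,t-1}+\rho_tw_{n,t}$ for all $n$.
\EndFor
\State \textbf{Output}: $w_T=m_T/(1-\alpha)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
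Fix any schedule and any positive target SNRs. Under Algorithm~\ref{alg}, the realized SNRs converge to their targets and $\Err_T\to\eps_T$, in probability.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{a3}.\end{proof}

With full participation, all devices use the same model and transmit scaled gradients, as in \cite{sun}. The optimal error is then
\begin{align}\label{prod}
\eps_T=\exp\Big(-\sum_{t=1}^TU(\gamma_t)\Big),\qquad U(\gamma)\triangleq\ln\frac{1+\gamma}{1+\alpha\gamma}.
\end{align}
Uncoded aggregation is therefore optimal at every received SNR.

The two ends of \eqref{prod} are known. They are the noiseless rate $\alpha^T$ \cite{deift,pedregosa} and the rate $\prod_t(1+\gamma_t)^{-1}$ for conveying a Gaussian vector with feedback \cite{sk}. For $0<\gamma<\infty$, the factor $e^{-U(\gamma)}$ strictly exceeds both $\alpha$ and $(1+\gamma)^{-1}$, so a converse that takes the larger of the two limits is never tight here. The unquantized rate is reached at a finite bit rate in \cite{lin}, but there the device evaluates gradients at points that the PS does not know.

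Theorem~\ref{lower} with $N=1$ also limits the high-dimensional worst case over smooth strongly convex losses. For that class, the method of \cite{vaswani} has exponent at least $\gamma/((1+\gamma)\sqrt\kappa)$ when the power scalar is adapted to the current gradient norm. By \eqref{prod}, no code improves this by more than a factor $4+o(1)$ as $\kappa\to\infty$.

\section{Energy-Aware Device Scheduling}\label{sched}

\subsection{Optimal Scheduling Order}
\begin{corollary}\label{rr}
Suppose that at most $k$ devices compute per round, and that $K=N/k$ is an integer. For every SNR sequence, cycling through $K$ fixed groups of $k$ devices minimizes every $\eps_t$. At constant SNR $\gamma>0$ it gives $e^{-\lambda(t+K-1)}\le\eps_t\le e^{-\lambda t}$, where $\lambda>0$ solves
\begin{align}\label{char}
1+\gamma=e^\lambda+\frac{\alpha\gamma}K\sum_{j=1}^Ke^{j\lambda}.
\end{align}
\end{corollary}
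\begin{proof}
Set $\eps_t=1$ for $t<0$. At most $jk$ devices have computed in the last $j$ rounds, and $\eps_t$ is non-increasing. Hence $\bar\eps_t\ge\frac1K\sum_{j=1}^K\eps_{t-j}$, with equality for round robin. Optimality follows by induction, since \eqref{rec} has non-negative coefficients. Both stated bounds solve the round-robin recursion and hold for $1-K\le t\le0$, so they hold for all $t$.
\end{proof}

Expanding \eqref{char} as $\kappa\to\infty$, the number of rounds needed to reduce the error by a factor $e$ is
\begin{align}
\frac1\lambda\sim\frac{\sqrt\kappa}4\Big(\frac12+\frac N{2k}+\frac1\gamma\Big).
\end{align}
Like the surrogate of \cite{sun}, this contains a participation term and a noise term. In general, however, \eqref{rec} depends on which devices are scheduled, and not only on how many.

\subsection{Trade-off Between Computation and Communication}
Let $C=1+\frac1N\sum_t|\B_t|$ be the number of passes over the global dataset, which is proportional to the computation energy of identical devices. Let $\Gamma=\sum_t\gamma_t$ be the received energy, and let $L=\ln(1/\eps_T)$. Define $\psi(\theta)=(e^\theta-1)/\theta$.

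\begin{theorem}\label{trade}
Every schedule and SNR sequence with $L>0$ satisfies $\alpha\psi(L/C)<1$ and
\begin{align}\label{front}
\Gamma\ \ge\ \sum_{t=1}^T\ln(1+\gamma_t)\ \ge\ \frac L{1-\alpha\psi(L/C)} .
\end{align}
Conversely, let $\theta>0$ satisfy $\alpha\psi(\theta)<1$. Round robin with one device per round and a suitable constant SNR achieves $L/C\to\theta$ and $\Gamma/L\to1/(1-\alpha\psi(\theta))$, as $T\to\infty$ and then $N\to\infty$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{a4}.\end{proof}

Thus no fixed number of passes lowers the received energy below $L/(1-\alpha)$, which is about $\sqrt\kappa L/4$. The converse also covers digital uplinks that carry $sR_t$ bits in round $t$, with $1+\gamma_t$ replaced by $2^{2R_t}$ (see the end of Appendix~\ref{a1}). Reaching error $\eps$ then takes at least $(1-o(1))\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\,s\log_2(1/\eps)$ bits, whatever the encoder.

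If the $N$ datasets are mini-batches of a single device with unit gain, $\Gamma$ is its transmit energy. For separate devices, the total transmit energy is at least $\Gamma/\max_t\sum_nh_{n,t}^2$. Algorithm~\ref{alg} may spend much more than that, because local signals partly cancel in the air.

\subsection{Battery Constraints and the Cost of Causality}
The analysis in \cite{sun} assumes that every local gradient is unbiased for the global one. With full batches, this means that the local gradients coincide. Accordingly, in this subsection all devices hold the \emph{same} loss, drawn from the one-device model with $s/D\to\alpha$. The gains and normalized energies do not vary with $s$. Consider the deterministic problem
\begin{align}
\mathcal{P}2:\quad U^*=\max_{\{\B_t\},\,P_{n,t}\ge0}\ &\sum_{t=1}^TU\bigg(\Big(\sum_{n\in\B_t}h_{n,t}\sqrt{P_{n,t}}\Big)^2\bigg)\\
\text{s.t.}\quad&\sum_{t:\,n\in\B_t}(E_n^{\rm cp}+P_{n,t})\le\bar E_n,\ \forall n.\nonumber
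\end{align}

\begin{theorem}\label{battery}
For a common loss, the value of $\mathcal{P}1$ over all clairvoyant protocols converges to $e^{-U^*}$. The limit is the same if the schedule is fixed in advance and each scheduled device sends a predetermined multiple of its gradient, backing off only when this would exceed a preset energy.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{a5}.\end{proof}

For this task, advance knowledge of the gradient norms therefore has no value in the limit, and $U(\gamma_t)$ is the exact utility of a round.

\begin{corollary}\label{half}
Let $h_{n,t}=1$, $E_n^{\rm cp}=E^{\rm cp}>0$ and $\bar E_n=\bar E$. As $\bar E\to\infty$, with $T$ large enough, $U^*=N\bar E/J-O(1)$, where
\begin{align}\label{J}
J=\min_{k\in\{1,\dots,N\},\,\gamma>0}\frac{kE^{\rm cp}+\gamma/k}{U(\gamma)}\ \ge\ \frac{2\sqrt{\gamma^*E^{\rm cp}}}{U(\gamma^*)} .
\end{align}
Here $\gamma^*$ maximizes $U(\gamma)/\sqrt\gamma$, and $1<\gamma^*<4$ for every $\alpha$. If $k^*=\sqrt{\gamma^*/E^{\rm cp}}$ is an integer in $[1,N]$, equality holds at $(k^*,\gamma^*)$, where computation takes exactly half of the energy. For any real $k^*\in[1,N]$, the two sides differ by less than $7\%$.
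\end{corollary}
\begin{proof}The proof is in Appendix~\ref{a5}.\end{proof}

\section{Numerical Examples}\label{num}
The following values are evaluations of the formulas, not simulations. We take $\alpha=1/2$, so that $\kappa\approx34$.

At $\gamma=1$ with full participation, each round multiplies the error by $3/4$. The noiseless limit and the channel limit, taken separately, would each allow $1/2$.

Next, let $N=2$ and $\gamma=1$, with one device computing per round. Alternating between the devices gives $\eps_3=119/256$ and geometric convergence. Always choosing the same device gives $\eps_3=127/256$ and $\eps_t\to1/3$. A surrogate that sees only $|\B_t|$ cannot distinguish the two schedules.

Finally, by Theorem~\ref{trade}, spending $C/L=1$, $2$ and $4$ passes per unit of $L$ requires $\Gamma/L$ of at least about $7.1$, $2.8$ and $2.3$, respectively. No amount of computation brings $\Gamma/L$ below $2$, and no amount of energy brings $C/L$ below $0.79$.

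\section{Conclusions}\label{con}
We have found the least error of scheduled over-the-air training on high-dimensional Wishart quadratics, for every schedule and SNR sequence, and attained it with analog transmission. This yields the best scheduling order, the trade-off between computation and received energy and, for a common loss, the value of the battery-constrained problem.

The results are limits in the dimension for a fixed number of rounds, and they concern gradients at models chosen by the PS. They do not cover multiple local iterations. For disjoint datasets, the exact \emph{transmit} energy of each device remains open.

\appendices

\section{Proof of Lemma~\ref{track}}\label{a1}
Normalize $\sigma_0=1$. Let $H(d)=(2\pi ed/s)^{-s/2}$ for $d>0$. A ball of squared radius $d$ has volume at most $1/H(d)$.

We claim that for every $0<d<d_t$ there is an event $E_t\in\F_t$, with $\Prob(\mathcal{A}_t\setminus E_t)$ exponentially small, such that
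\begin{align}\label{dens}
\Prob(Z_t\in\cdot\,,E_t\mid y_1,\dots,y_t)\ \text{ has a density bounded by }H(d).
\end{align}
The lemma follows, since \eqref{dens} gives $\Prob(E_t,\|Z_t-\hat Z\|^2\le d')\le(d'/d)^{s/2}$ for $d'<d$. We read \eqref{dens} with $d=0$ as an empty condition, and argue by induction with a small $\delta>0$.

For $t=0$, the density of $Z_0$ on $\{\|Z_0\|^2\ge1-\delta\}$ is at most $H(e^{-\delta})$. Now assume \eqref{dens} at time $t-1$ with parameter $d$, and let $f$ be the measure there. We may assume $d_t>0$, and hence $\zeta_t>0$ and $d+\vartheta_t>0$.

\emph{1) Adding the increment.} For a probability density $g$ on $\mathbb{R}^s$ and $r>1$, let $\mathsf N_r(g)=(\int g^r)^{-2/(s(r-1))}$. The R\'enyi entropy power inequality of \cite{bobkov} states that
\begin{align*}
\mathsf N_r(g_1*g_2)^a\ge\mathsf N_r(g_1)^a+\mathsf N_r(g_2)^a,\qquad a=(r+1)/2 .
\end{align*}
Take $r=1+\delta$. Enlarge $f$ to a probability density $g_1\le H(d)$, so that $\mathsf N_r(g_1)\ge2\pi ed/s$. The density $g_2$ of the increment has $\mathsf N_r(g_2)=2\pi r^{1/\delta}\vartheta_t/s\ge e^{-\delta/2}\,2\pi e\vartheta_t/s$. Since $2^{1/a-1}\ge e^{-\delta/2}$, the density $g=g_1*g_2$ satisfies
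\begin{align*}
\mathsf N_r(g)\ge e^{-\delta}\,2\pi e(d+\vartheta_t)/s .
\end{align*}
If $d=0$ or $\vartheta_t=0$, this holds because convolution with a probability measure does not increase the $L^r$ norm. With $d'=e^{-2\delta}(d+\vartheta_t)$, Markov's inequality gives
\begin{align*}
\int_{\{g>H(d')\}}g\le H(d')^{-\delta}\int g^{1+\delta}\le e^{-\delta^2s/2}.
\end{align*}
Given $y_1,\dots,y_{t-1}$, the density of $Z_t$ on $E_{t-1}$ is $f*g_2\le g$. After discarding an exponentially unlikely event, it is therefore at most $H(d')$.

\emph{2) Observing the output.} Let $\phi$ and $q$ be the densities of $\mathcal{N}(0,I)$ and $\mathcal{N}(0,I/\zeta_t)$, and let $\pi_t$ be the density of $y_t$ given the earlier outputs. On $\mathcal{A}_t$ we have $\|x_t\|^2\le s(1/\zeta_t-1)$. Hence, outside an exponentially unlikely part of $\mathcal{A}_t$,
\begin{align*}
\|z_t\|^2\ge(1-\delta)s,\qquad\zeta_t\|y_t\|^2\le(1+\delta)s,\qquad q(y_t)\le e^{\delta s}\pi_t(y_t).
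\end{align*}
The last condition fails with probability at most $e^{-\delta s}\int q$. On the retained event,
\begin{align*}
\phi(y_t-x_t)\le\zeta_t^{-s/2}e^{\delta s}q(y_t)\le\zeta_t^{-s/2}e^{2\delta s}\pi_t(y_t).
\end{align*}
Integrating over $x_t$, the joint conditional density of $(Z_t,y_t)$ on the retained events is at most $H(d')\zeta_t^{-s/2}e^{2\delta s}\pi_t(y_t)$. Dividing by $\pi_t(y_t)$ gives \eqref{dens} with parameter $e^{-6\delta}\zeta_t(d+\vartheta_t)$. This is arbitrarily close to $d_t$, which completes the induction.

For a digital link, only the second step changes. Discard the messages whose conditional probability is below $2^{-sR_t}e^{-\delta s}$. They have total probability at most $e^{-\delta s}$, and conditioning on any other message multiplies the density by at most $2^{sR_t}e^{\delta s}$. The lemma therefore holds with $\zeta_t=2^{-2R_t}$.

\section{Proof of Theorem~\ref{lower}}\label{a2}
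We first fix the schedule, the advice and the protocol's randomness. Write $Y\approx Y'$ if $\Prob(\|Y-Y'\|>\eta)$ is exponentially small for every $\eta>0$, and $Y\lesssim Y'$ for the one-sided version. Call $Y$ \emph{bounded} if its norm exceeds some constant with exponentially small probability. Matrices carry the operator norm.

We use three standard facts about a Wishart matrix $W$ with identity scale and $M$ degrees of freedom on a space of dimension $d\le M$. Let $v$ be a fixed unit vector.
\begin{itemize}
\item[(W1)] $W=\ell\ell^\top+W'$ with $\ell=\sqrt k\,v+\xi$. Here $k\sim\chi^2_M$, $\xi$ is standard Gaussian on $v^\perp$, $W'$ is Wishart on $v^\perp$ with $M-1$ degrees of freedom, and the three are independent \cite[Sec.~3.2]{muirhead}.
\item[(W2)] $1/(v^\top W^{-1}v)\sim\chi^2_{M-d+1}$ \cite[Sec.~3.2]{muirhead}.
\item[(W3)] The square roots of the eigenvalues of $W$ lie within $\sqrt d+x$ of $\sqrt M$, except with probability $2e^{-x^2/2}$ \cite{davidson}.
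\end{itemize}
Fact (W1) is one Gram--Schmidt step on the columns of a Gaussian matrix. It and the upper bound in (W3) also hold for $d>M$.

\subsection{A Gaussian Representation}
Number the gradient evaluations of rounds $1,\dots,T$ in order as $i=1,\dots,I$. Evaluation $i$ belongs to device $n(i)$ and round $t(i)$. Each device has a subspace $V_n$, initially $\{0\}$. At evaluation $i$, enlarge $V_{n(i)}$ by a unit vector $v_i$ orthogonal to it, chosen so that the new subspace contains the model evaluated. The vector $v_i$ is a function of $y_1,\dots,y_{t(i)-1}$.

Applying (W1) at each evaluation, as in \cite{braverman}, gives at every stage
\begin{align}\label{bart}
A_n=\sum_{i:\,n(i)=n}\ell_i\ell_i^\top+S_n,\qquad\ell_i=\sqrt{k_i/D}\,v_i+\xi_i\approx v_i+\xi_i .
\end{align}
Call the $b_n$, the earlier $\ell_j$ and the earlier channel noise \emph{the past}. Given the past, $\xi_i$ is Gaussian with covariance $I/D$ on the orthogonal complement of the enlarged $V_{n(i)}$. After each step, the $DS_n$ are conditionally independent Wishart matrices on $V_n^\perp$ with $D-\dim V_n$ degrees of freedom. This induction is valid because $S_n$ vanishes on $V_n$. All gradients computed so far, and hence the next $v_i$, are functions of the past.

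A conditionally centered Gaussian vector with covariance $O(1/s)$ has inner product $\approx0$ with every bounded vector determined by the past. Hence the vectors $b$, $\xi_i$ and $z_t/(\sigma_0\sqrt s)$ have pairwise inner products $\approx0$, while $\|b\|^2\approx1$ and $\|\xi_i\|^2\approx N\alpha$.

Define a vector $p$, initially equal to $b$. At evaluation $i$, set
\begin{align}
a_i=\ip{v_i}{p},\qquad p\leftarrow p-a_i\xi_i/N .
\end{align}
Let $p_t$ be its value after round $t$. By induction all $a_i$ are bounded, and the preceding relations give
\begin{align}\label{basic}
\|p_t\|^2\approx\hat Q_t\triangleq1+\frac\alpha N\sum_{t(i)\le t}a_i^2,\qquad\ip{v_i}{p_t}\approx a_i\quad\text{for }t\ge t(i)-1 .
\end{align}

\begin{lemma}\label{mean}
If $u$ is bounded and determined by $y_1,\dots,y_T$, then $\ip u{w^*}\approx\ip u{p_T}/(1-\alpha)$.
\end{lemma}
\begin{proof}
Choose a subspace $V$ of dimension $I+1$ that contains $u$ and all $v_i$. Continue the construction with fictitious evaluations until $V_n=V$ for every $n$. The final vector $p$ satisfies $\ip up\approx\ip u{p_T}$. For every evaluation, real or fictitious, $\ip{v_i}p\approx a_i$ and $\ip{\xi_i}p\approx-\alpha a_i$. Thus $\ip{\ell_i}p\approx(1-\alpha)a_i$.

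Write $A=G+S$, with $G=\frac1N\sum_i\ell_i\ell_i^\top$ and $S=\frac1N\sum_nS_n$, and let $r$ be the projection of $p$ on $V^\perp$. The $v_i$ of each device form an orthonormal basis of $V$, so
\begin{align}\label{Gp}
\frac{Gp}{1-\alpha}\approx\frac1N\sum_ia_i(v_i+\xi_i)\approx(p-r)+(b-p)=b-r .
\end{align}

Given the past, $NDS$ is Wishart on $V^\perp$ with $N(D-I-1)$ degrees of freedom. The inverse $S^+$ of $S$ on $V^\perp$ is bounded by (W3). By (W2), the component of $S^+r$ along $r$ is $\approx r/(1-\alpha)$. By rotation invariance, the remaining component has a uniformly distributed direction in $V^\perp\cap r^\perp$, so its inner product with each $\ell_i$ is $\approx0$. Hence $GS^+r\approx Gr/(1-\alpha)$.

Let $x=(p-r)/(1-\alpha)+S^+r$. Then $Sx=r$, and $Gx\approx b-r$ by \eqref{Gp}. Therefore $Ax\approx b$, and $x\approx w^*$ because $A^{-1}$ is bounded. Since $u\in V$, we have $\ip ux=\ip up/(1-\alpha)$.
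\end{proof}

\subsection{What the PS Can Know}
Define $\hat d_0=1$ and $\hat d_t=(\hat d_{t-1}+\hat Q_t-\hat Q_{t-1})/(1+\gamma_t)$. Let $\mathcal U$ be a subspace of dimension at most $T$ determined by $y_1,\dots,y_t$, with orthogonal projector $\Pi_{\mathcal U}$. We claim that
\begin{align}\label{cap}
\|\Pi_{\mathcal U}p_t\|^2\lesssim\hat\chi_t\triangleq\hat Q_t-\hat d_t .
\end{align}

To see this, add to each $\xi_i$ an independent Gaussian component in its at most $T$ missing directions, and rescale by a factor tending to $1$. This gives $\tilde\xi_i\approx\xi_i$, with $\tilde\xi_i\sim\mathcal{N}(0,N\alpha I/s)$ independent of the past.

Fix a grid of width $\delta$. Round to it all $a_i$ and the coordinates of $\Pi_{\mathcal U}p_t$ in an orthonormal basis determined by $y_1,\dots,y_t$. Round each $(1+\gamma_j)^{-1}$ down to a grid value $\zeta_j$. These quantities are bounded, so it suffices to consider a finite set of outcomes that does not depend on $s$.

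For each fixed outcome, with rounded values $\bar a_i$, Lemma~\ref{track} applies to
\begin{align*}
Z_j=b-\frac1N\sum_{t(i)\le j}\bar a_i\tilde\xi_i,\qquad\vartheta_j=\frac\alpha N\sum_{t(i)=j}\bar a_i^2,
\end{align*}
and to the estimator $\hat Z\in\mathcal U$ with the rounded coordinates. When this outcome occurs, $\mathcal{A}_t$ holds. Outside an exponentially unlikely event, $Z_t$, $\hat Z$ and $d_t$ are then within $O(\delta)$ of $p_t$, $\Pi_{\mathcal U}p_t$ and $\hat d_t$. Since $\delta$ is arbitrary, a union bound gives $\hat d_t\lesssim\|p_t-\Pi_{\mathcal U}p_t\|^2$. With \eqref{basic}, this proves \eqref{cap}.

\subsection{Completing the Proof}
Let $\rho_t=\gamma_t/(1+\gamma_t)$. The definitions give $\hat\chi_0=0$ and $\hat\chi_t=(1-\rho_t)\hat\chi_{t-1}+\rho_t\hat Q_t$.

After round $t$, the subspace $V_n$ is determined by the outputs before round $\tau_{n,t}$. By \eqref{basic} and \eqref{cap},
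\begin{align*}
\sum_{n(i)=n,\ t(i)\le t}a_i^2\approx\|\Pi_{V_n}p_{\tau_{n,t}-1}\|^2\lesssim\hat\chi_{\tau_{n,t}-1}.
\end{align*}
Hence $\hat Q_t\lesssim1+\frac\alpha N\sum_n\hat\chi_{\tau_{n,t}-1}$. On the other hand, \eqref{rec} says that $\chi_t\triangleq(1-\eps_t)/(1-\alpha)$ obeys
\begin{align}\label{chi}
\chi_0=0,\qquad\chi_t=(1-\rho_t)\chi_{t-1}+\rho_tQ_t,\qquad Q_t=1+\frac\alpha N\sum_n\chi_{\tau_{n,t}-1}.
\end{align}
By induction, $\hat\chi_t\lesssim\chi_t$. Let $u$ be a unit vector whose span contains $w_T$. Lemma~\ref{mean} and \eqref{cap} give
\begin{align}\label{last}
\ip u{w^*}^2\lesssim\chi_T/(1-\alpha)^2 .
\end{align}

There are $2^{NT+o(s)}$ choices of schedule and advice. The failure probability in \eqref{last} is exponentially small for each, so \eqref{last} also holds when they are chosen clairvoyantly.

Finally, the Marchenko--Pastur law has second inverse moment $(1-\alpha)^{-3}$. With (W3), this gives $\|w^*\|^2=b^\top A^{-2}b\to(1-\alpha)^{-3}$ in probability. Therefore, with probability tending to $1$,
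\begin{align*}
\Err_T\ge1-\frac{\ip u{w^*}^2}{\|w^*\|^2}\ge1-(1-\alpha)\chi_T-\eta=\eps_T-\eta .
\end{align*}

\section{Proof of Theorem~\ref{upper}}\label{a3}
Here $\gamma_t$ denotes the target SNR. Use the representation of Appendix~\ref{a2}, omitting the evaluations of round $1$, which are at $0$. The final subspace $V_n$ is spanned by the $m_{t-1}$ with $t\ge2$ and $n\in\B_t$. All iterates are bounded.

Put $\Xi_n=\sum_{n(i)=n}\xi_iv_i^\top$ and $\nu_t=\rho_tz_t/\sigma_t$. By \eqref{bart}, every bounded $w\in V_n$ satisfies
\begin{align}\label{Aw}
A_nw\approx(I+\Xi_n)(I+\Xi_n^\top)w .
\end{align}
The inner product relations give
\begin{align}\label{orth}
\Xi_n^\top\Xi_n\approx N\alpha\Pi_{V_n},\qquad\Xi_n^\top\Xi_{n'}\approx0\ \ (n\ne n'),\qquad\Xi_n^\top b\approx0,\qquad\Xi_n^\top\nu_t\approx0 .
\end{align}

Write $\mu_{n,t}=m_{\tau_{n,t}-1}\in V_n$ and $p'_t=\frac1N\sum_n\big(\mu_{n,t}-\nabla F_n(w_{n,t})\big)$. The algorithm reads
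\begin{align}\label{upd}
x_t=\sigma_t(m_{t-1}-p'_t),\qquad m_t=(1-\rho_t)m_{t-1}+\rho_tp'_t-\nu_t .
\end{align}
Let $\omega_{j,t}=\rho_j\prod_{j<i\le t}(1-\rho_i)$. Then $\bar w_{n,t}=\sum_{j\le t}\omega_{j,t}w_{n,j}$ and $\chi_t=\sum_{j\le t}\omega_{j,t}Q_j$. Also, $m_t$ equals $\sum_{j\le t}\omega_{j,t}p'_j$ plus a linear combination of $\nu_1,\dots,\nu_t$.

\emph{1) The memory term.} We show by induction that
\begin{align}\label{ons}
(I+\Xi_n^\top)w_{n,t}\approx\mu_{n,t},\qquad p'_t\approx b-\frac1N\sum_n\Xi_n\mu_{n,t}.
\end{align}
The first relation implies the second by \eqref{Aw}. It is trivial for $t=1$, and it is inherited when $n\notin\B_t$. For $n\in\B_t$, the induction hypothesis and \eqref{orth} give
\begin{align*}
\Xi_n^\top m_{t-1}\approx-\alpha\sum_{j<t}\omega_{j,t-1}\mu_{n,j}\approx-\alpha(I+\Xi_n^\top)\bar w_{n,t-1}.
\end{align*}
Hence $(I+\Xi_n^\top)(m_{t-1}+\alpha\bar w_{n,t-1})\approx m_{t-1}$, as required.

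\emph{2) Inner products.} We next show that
\begin{align}\label{gram}
\ip{m_t}{m_j}\approx\chi_j,\qquad\ip{p'_t}{m_j}\approx\chi_j\qquad(j\le t).
\end{align}
Assume the first relation before round $t$. By \eqref{orth} and \eqref{ons}, for $1\le j\le t$ we have $\ip{p'_t}{\nu_j}\approx0$ and
\begin{align*}
\ip{p'_t}{p'_j}\approx1+\frac\alpha N\sum_n\ip{\mu_{n,t}}{\mu_{n,j}}\approx Q_j .
\end{align*}
Summing with the weights $\omega$ gives the second relation. It follows that $p'_t-m_{t-1}$ has inner product $\approx0$ with each earlier $m_j$, and that
\begin{align*}
\|p'_t-m_{t-1}\|^2\approx Q_t-\chi_{t-1}=\frac{\eps_{t-1}-\alpha\bar\eps_t}{1-\alpha}.
\end{align*}
By the choice of $\sigma_t$, the realized SNR is $\approx\gamma_t$, and $\|\nu_t\|^2\approx\rho_t(1-\rho_t)(Q_t-\chi_{t-1})$. Now \eqref{upd} gives $\ip{m_t}{m_j}\approx\chi_j$ for $j<t$, and $\|m_t\|^2\approx\chi_{t-1}+\rho_t(Q_t-\chi_{t-1})=\chi_t$.

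\emph{3) The error.} By \eqref{gap}, $\chi_t$ is strictly increasing, so the limiting Gram matrix of $m_1,\dots,m_T$ is nonsingular. Each $v_i$ is therefore a combination of $m_1,\dots,m_{t(i)-1}$ with bounded coefficients. By \eqref{gram}, $\ip{v_i}{p'_{t(i)-1}}\approx\ip{v_i}{m_j}$ for all $j\ge t(i)-1$.

We have $p_1=p'_1=b$. Suppose that $p_j\approx p'_j$ for $j<t$. Then \eqref{basic} gives $a_i\approx\ip{v_i}{\mu_{n(i),t}}$ whenever $t(i)\le t$, and this inner product is zero when $t(i)>t$. So $p_t\approx p'_t$ by \eqref{ons}. Lemma~\ref{mean} now gives $\ip{m_T}{w^*}\approx\chi_T/(1-\alpha)$. Thus, in probability,
\begin{align*}
\|w_T-w^*\|^2\to\frac1{(1-\alpha)^3}-\frac{\chi_T}{(1-\alpha)^2}=\frac{\eps_T}{(1-\alpha)^3}.
\end{align*}
Dividing by $\|w^*\|^2$ proves the theorem.

\section{Proof of Theorem~\ref{trade}}\label{a4}
Let $L_t=\ln(1/\eps_t)$. For $x\in[L_{t-1},L_t)$, define
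\begin{align*}
R(x)=e^x\bar\eps_t=\frac1N\sum_ne^{x-L_{\tau_{n,t}-1}}.
\end{align*}
By \eqref{gap}, $\alpha R(x)<1$ and
\begin{align*}
\int_{L_{t-1}}^{L_t}\frac{dx}{1-\alpha R(x)}=\ln\frac{\eps_{t-1}-\alpha\bar\eps_t}{\eps_t-\alpha\bar\eps_t}=\ln(1+\gamma_t).
\end{align*}
Let $\bar R$ be the mean of $R$ on $[0,L]$. Then $\alpha\bar R<1$, and Jensen's inequality gives $\sum_t\ln(1+\gamma_t)\ge L/(1-\alpha\bar R)$.

For each device $n$, cut $[0,L]$ at the points $L_{t-1}$ with $n\in\B_t$. Over all devices this yields $NC$ intervals, possibly of length zero, with total length $NL$. An interval of length $\Delta$ contributes $(e^\Delta-1)/(NL)$ to $\bar R$. By convexity, $\bar R\ge C(e^{L/C}-1)/L=\psi(L/C)$, which proves \eqref{front}.

For the second claim, let $\psi_N=\frac1N\sum_{j=1}^Ne^{j\theta/N}$, which tends to $\psi(\theta)$. For large $N$, choose $\gamma=(e^{\theta/N}-1)/(1-\alpha\psi_N)>0$. Then $\lambda=\theta/N$ solves \eqref{char} with $K=N$. By Corollary~\ref{rr}, $L/C\to\theta$ and $\Gamma/L\to N\gamma/\theta$ as $T\to\infty$. The latter tends to $1/(1-\alpha\psi(\theta))$ as $N\to\infty$.

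\section{Proofs of Theorem~\ref{battery} and Corollary~\ref{half}}\label{a5}
With a common loss and a single broadcast model, the devices together know no more than one device that computes in every round. Theorem~\ref{lower} for one device gives $\Err_T\ge\exp(-\sum_tU(\gamma_t))-\eta$ with probability tending to $1$. The realized schedule and energies are feasible for $\mathcal{P}2$, and the triangle inequality gives $\sqrt{\gamma_t}\le\sum_{n\in\B_t}h_{n,t}\sqrt{P_{n,t}}$. Since $U$ is increasing, $\sum_tU(\gamma_t)\le U^*$.

For achievability, take a maximizer of $\mathcal{P}2$, delete the rounds with zero SNR, and multiply the remaining SNRs by $1-\delta$. Run the one-device version of Algorithm~\ref{alg}, computing in every round. Its channel input is $\sigma_t$ times the current gradient. This input is produced when each $n\in\B_t$ sends that gradient multiplied by
\begin{align*}
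\frac{\sigma_t\sqrt{P_{n,t}}}{\sum_{n'\in\B_t}h_{n',t}\sqrt{P_{n',t}}}.
\end{align*}
By Theorem~\ref{upper}, the energy of this transmission converges to $(1-\delta)P_{n,t}$. Let the device back off if it would exceed $P_{n,t}$. The batteries are then always respected, and the probability of any back-off vanishes. Letting $\delta\to0$ proves Theorem~\ref{battery}.

In the symmetric case, a round with $k$ devices and SNR $\gamma$ costs at least $kE^{\rm cp}+\gamma/k$ in total, with equality for equal powers. Hence $U^*\le N\bar E/J$. Now use the minimizing $(k,\gamma)$ and rotate the devices. Each block of $N$ rounds costs every device $kE^{\rm cp}+\gamma/k$ and gains $NU(\gamma)$, so the bound is met up to one block.

Next, $kE^{\rm cp}+\gamma/k\ge2\sqrt{\gamma E^{\rm cp}}$, with equality exactly when the two terms are equal. This gives \eqref{J} and its equality case. Any $k^*\in[1,N]$ is within a factor $\sqrt2$ of an admissible integer, and using that integer costs a factor of at most $3/(2\sqrt2)<1.07$.

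Finally, $U(\gamma)/\sqrt\gamma$ vanishes at $0$ and at $\infty$, so a maximizer exists and satisfies $\gamma U'(\gamma)/U(\gamma)=1/2$. Since $U(\gamma)=\int_\alpha^1\frac\gamma{1+x\gamma}\,dx$, this ratio is a weighted average of $1/(1+x\gamma)$ over $x\in[\alpha,1]$. For $\gamma\le1$, the average exceeds $1/2$. Extending the range to $[0,1]$ raises it to $\gamma/((1+\gamma)\ln(1+\gamma))$, which is below $1/2$ for $\gamma\ge4$. Hence $1<\gamma^*<4$.

\end{document}
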